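# ML Bit Error Rates of Linear Codes Can Approach Any Continuous Curve Above the Shannon Limit

Claude

*Autonomous unpublished manuscript*

*Abstract*— Loyka, Gagnon and Kostina proved that the bit error rate (BER) of the maximum likelihood detector in the AWGN channel is convex above an explicit SNR boundary. They conjectured that capacity-achieving codes have convex error rates above their design SNR $\gamma_0$. We show that every continuous function from $[\gamma_0,\infty)$ to $[0,1]$ is a limit of BER curves of binary linear codes, with suitable linear encoders, whose rates tend to the binary-input capacity at $\gamma_0$. When the function vanishes at $\gamma_0$, the codes achieve capacity in the BER sense. Any sublinear minimum distance can be imposed, and this is best possible. For nonlinear codes with vanishing average block error probability, every such curve occurs up to a scale factor, which disproves the BER part of the conjecture. For general constellations of large dimensionality, every continuous curve can be approximated on any fixed range below one quarter of the known boundary. That boundary can therefore be lowered, asymptotically, by at most 6.02 dB.

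## I. INTRODUCTION

When an error rate is the objective of a design problem, its shape matters as well as its value. Convexity in the SNR makes power allocation tractable and determines whether power/time sharing is useful. Error rates of coded systems are rarely available in closed form, so one would like to infer their shape from a few parameters, such as the rate, the length and the minimum distance.

Convexity was studied for binary detection in [3] and for arbitrary constellations under maximum likelihood (ML) detection in [4]. It was shown in [1][4] that the bit error rate (BER) is convex above an SNR boundary determined by the dimensionality and the minimum distance. In [1], this boundary was related to noise sphere hardening, and all capacity-achieving codes were conjectured to have convex error rates above their design SNR. The later paper [2] lowered the boundary for the symbol error rate (SER), showed with spherical decision regions that the new value is tight, and restated the BER result and the conjecture.

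The influence of the encoder on the BER was analyzed in [5]. ML decoding of a linear code is also a spin glass ground state problem [6]. In that setting, averaged correlations are monotone on the Nishimori line [7], which corresponds to using the true posterior, while examples of non-monotone correlations are given in [8]. To our knowledge, no earlier work describes which curves the BER can follow.

We find that it can approach all continuous ones. First, we construct binary linear codes, of rate close to the binary-input capacity at $\gamma_0$, whose BER under a suitable linear encoder follows a prescribed curve above $\gamma_0$. For example, the BER can be almost 0 at the design SNR, almost 1 a decibel higher, and almost 0 again after another decibel. If low rates are allowed, systematic encoders can do the same as a function of $E_b/N_0$, on any bounded closed range above $-1.59$ dB.

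We then prove a converse. For binary codes at fixed SNR per dimension, either a linear minimum distance or a systematic encoder forces a vanishing BER to stay vanishing at higher SNR. Next, we obtain every shape, up to scale, for nonlinear codes with vanishing average block error probability. Finally, we show that for general constellations the region of arbitrary behavior extends to one quarter of the boundary in [1].

## II. SYSTEM MODEL

We write the AWGN channel as

$$\mathbf r=\sqrt\gamma\,\mathbf s+\boldsymbol\xi,\qquad \boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I), \tag{1}$$

where $\mathbf s$ is one of $2^k$ equiprobable points in $\mathbb R^n$, labeled bijectively by $k$-bit messages. Codewords have energy at most $n$, so $\gamma$ is the SNR per dimension. The normalization in [1] is different, but the product $\gamma d_{\min}^2$ is the same. As in [1], $d_{\min}$ is half the minimum Euclidean distance.

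The ML detector returns the point $\hat{\mathbf s}$ that minimizes $|\mathbf r-\sqrt\gamma\,\hat{\mathbf s}|$. The SER, or average block error probability, is $P_e=\Pr\{\hat{\mathbf s}\ne\mathbf s\}$. It is non-increasing in $\gamma$, since each decision region is convex and contains its own point. The BER is the mean fraction of positions in which the labels of $\hat{\mathbf s}$ and $\mathbf s$ differ.

A binary codeword $\mathbf c$ is sent as $s_l=(-1)^{c_l}$, so that $d_{\min}^2$ equals the minimum Hamming distance $d_H$. For a linear code with a linear encoder, the distribution of the error pattern does not depend on the message, and we assume that zero is sent. The detector then minimizes

$$\mathrm{cost}(\mathbf c)=\sum_{l:\,c_l=1}r_l,\qquad r_l=\sqrt\gamma+\xi_l. \tag{2}$$

The cost difference of two distinct words is Gaussian with variance at least 1, so ties have probability zero.

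We denote Hamming weight by $\mathrm{wt}$, the binary entropy in nats by $h$, and the standard normal density and tail by $\varphi$ and $Q$. The binary-input capacity in bits is $C(\gamma)$. Two standard facts will be used.

- (F1) For $0<R<C(\gamma_0)$, there are $\delta>0$ and binary linear codes of all large lengths $n$ with dimension $\lceil Rn\rceil$, $d_H\ge\delta n$ and $P_e(\gamma_0)\to0$. Random linear codes have these properties [10][11].
- (F2) For $0<\eta<1$, there are $\delta>0$ and binary linear codes of all large lengths $n$ with at most $\eta n$ check bits and $d_H\ge\delta n$. This is the Gilbert–Varshamov bound [11].

## III. KNOWN CONVEXITY PROPERTIES

We recall the two statements whose limits we study.

**Theorem 1 (Theorem 4 in [1]):** For any constellation and bit mapping, the BER is convex in $\gamma$ in the region

$$\gamma d_{\min}^2\ge n+\sqrt{2n}. \tag{3}$$

**Conjecture ([1][2]):** If a code achieves capacity at the design SNR $\gamma_0$, then its error rates are convex on $\gamma\ge\gamma_0$.

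The error rates considered in [1] are the SER, the pairwise probabilities of error and the BER. Our results concern the BER.

## IV. BER CURVES OF LINEAR CODES

In the three lemmas below, $0<\gamma_0<\gamma_1$ are fixed and $\gamma$ ranges over $[\gamma_0,\gamma_1]$. The basic component is a *switch*: a bit that is decoded correctly below a chosen SNR and incorrectly above it.

**Lemma 1:** For any $\alpha\in(0,\gamma_1]$ and $\eta,\varepsilon>0$, there are a binary linear code and a linear functional $b$ on it such that

$$\Pr\{b(\hat{\mathbf c})=1\}\ \begin{cases}\le\varepsilon,&\gamma\le\alpha-\eta,\\ \ge1-\varepsilon,&\gamma\ge\alpha+\eta.\end{cases} \tag{4}$$

**Proof:** See Appendix.

The mechanism is as follows. A very long word of noisy bits carries almost no information about its parity. The ML detector nevertheless prefers one parity, by a margin equal to the smallest magnitude among the observations. This margin *grows* with the SNR, because observations near zero become rarer. A sum of many such margins is negligible below $\alpha$ and overrides all real evidence above it. We let these sums dictate the syndrome of a Hamming code. Every nonzero syndrome has a coset leader of weight one, so the decoded parity is then almost always wrong.

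Switches can be combined to trace a curve.

**Lemma 2:** For any continuous $f:[\gamma_0,\gamma_1]\to[0,1]$ and $\varepsilon>0$, there is a binary linear code $\mathcal G$ with the following property. For every integer $q\ge4/\varepsilon$, some linear map $A:\mathcal G\to\mathbb F_2^q$ satisfies

$$\left|q^{-1}\,\mathbb E\,\mathrm{wt}(A\hat{\mathbf c})-f(\gamma)\right|\le\varepsilon\quad\text{for all }\gamma. \tag{5}$$

**Proof:** Take a uniform grid $\gamma_0=t_0<\dots<t_J=\gamma_1$ whose step $\Delta$ is so small that $f$ varies by at most $\varepsilon/4$ over distances up to $2\Delta$. Let $\mathcal G$ be the direct sum of $J+1$ switches, with functionals $b_0,\dots,b_J$ and thresholds $\alpha_0=\gamma_0/2$ and $\alpha_j=t_j$ for $j\ge1$. Give each of them $\eta=\min(\Delta,\gamma_0)/2$ and tolerance $\varepsilon/(2J+2)$.

Choose $\mathbf a_j\in\mathbb F_2^q$ of weight $\lfloor qf(t_j)\rfloor$, put $\mathbf a_{-1}=\mathbf 0$, and define

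$$A\mathbf c=\sum_{j=0}^J b_j(\mathbf c)\,(\mathbf a_j+\mathbf a_{j-1}). \tag{6}$$

Let $t_i$ be a grid point nearest to $\gamma$. With probability at least $1-\varepsilon/2$, we have $b_j(\hat{\mathbf c})=1$ for $j=0$ and all $j<i$, and $b_j(\hat{\mathbf c})=0$ for all $j>i$. On this event, (6) telescopes to $\mathbf a_i$ or, if $i\ge1$, possibly to $\mathbf a_{i-1}$. In both cases the relative weight is within $\varepsilon/4+1/q\le\varepsilon/2$ of $f(\gamma)$. Q.E.D.

The next lemma provides a large minimum distance while leaving most decisions unchanged.

**Lemma 3:** Let $\mathcal G$ be a nonzero binary linear code of length $n_0$, and let $\varepsilon>0$. There is $\delta>0$ such that, for all large $L$, some linear subcode $\mathcal D\subset\mathcal G^L$ has minimum distance at least $\delta L$ and satisfies

$$\mathbb E\,\#\{j:\hat{\mathbf c}_j\ne\tilde{\mathbf c}_j\}\le\varepsilon L\quad\text{for all }\gamma. \tag{7}$$

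Here $(\hat{\mathbf c}_1,\dots,\hat{\mathbf c}_L)$ is the ML decision in $\mathcal D$, and $\tilde{\mathbf c}_j$ is the ML decision in $\mathcal G$ made from block $j$ alone.

**Proof:** See Appendix.

We can now prove the main result.

**Theorem 2:** Let $\gamma_0>0$ and let $f:[\gamma_0,\infty)\to[0,1]$ be continuous.

a) For any $\gamma_1>\gamma_0$ and $\varepsilon>0$, there is $\delta>0$ such that, for all large $n$, some binary linear code of length $n$ with a linear encoder satisfies

$$\left|\frac kn-C(\gamma_0)\right|\le\varepsilon,\qquad d_H\ge\delta n,\qquad \max_{\gamma_0\le\gamma\le\gamma_1}|\mathrm{BER}(\gamma)-f(\gamma)|\le\varepsilon. \tag{8}$$

b) For any sequence $d_n=o(n)$, there are binary linear codes of all large lengths $n$, with linear encoders, such that $k/n\to C(\gamma_0)$, $d_H\ge d_n$, and $\mathrm{BER}\to f$ uniformly on bounded intervals.

**Proof:** a) We may assume $\varepsilon<C(\gamma_0)$, and it suffices to prove (8) with $3\varepsilon$ in place of $\varepsilon$. Let $\mathcal G$, of length $n_0$, be given by Lemma 2. Put

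$$R=C(\gamma_0)-\varepsilon,\qquad q=\lceil4n_0/\varepsilon\rceil,\qquad L=\lfloor Rn/(q+n_0)\rfloor.$$

Take $A$ from Lemma 2 and $\mathcal D$ from Lemma 3. The remaining length $n_1=n-Ln_0$ satisfies $n_1\ge3n/4$ and $Lq\le Rn_1$. Passing to a subcode in (F1), we obtain a code $\mathcal M$ of length $n_1$ and dimension $Lq$, with linear minimum distance and with $P_e\to0$ uniformly in $\gamma\ge\gamma_0$. Let $\mathrm{Enc}$ be a linear encoder for $\mathcal M$.

A message consists of $\mathbf z\in\mathbb F_2^{\dim\mathcal D}$ and $\mathbf u_1,\dots,\mathbf u_L\in\mathbb F_2^q$. Encode $\mathbf z$ linearly as $(\mathbf c_1,\dots,\mathbf c_L)\in\mathcal D$ and transmit

$$\big(\mathbf c_1,\dots,\mathbf c_L,\ \mathrm{Enc}(\mathbf u_1+A\mathbf c_1,\dots,\mathbf u_L+A\mathbf c_L)\big). \tag{9}$$

This is a linear bijection onto $\mathcal D\oplus\mathcal M$. Both summands have minimum distance at least a constant times $n$. Since $Lq\le k\le L(q+n_0)$, the rate lies between $C(\gamma_0)-2\varepsilon$ and $C(\gamma_0)$ for large $n$.

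The ML detector decodes the two summands separately. Whenever $\mathcal M$ is decoded correctly, $\hat{\mathbf u}_j=A\hat{\mathbf c}_j$ for all $j$. By (5) and (7), the error rate of the bits of $\mathbf u_1,\dots,\mathbf u_L$ is within $2\varepsilon+o(1)$ of $f(\gamma)$, uniformly in $\gamma$. The bits of $\mathbf z$ make up a fraction at most $n_0/q\le\varepsilon/4$ of the message. This proves (a).

b) Apply (a) with $\gamma_1=\gamma_0+i$ and $\varepsilon=1/i$, obtaining $\delta_i$. Choose increasing integers $n^{(i)}$ such that, for $n\ge n^{(i)}$, these codes exist and $d_n\le\delta_in$. Use the $i$-th family for $n^{(i)}\le n<n^{(i+1)}$. Q.E.D.

Taking a non-convex $f$ in part (a) shows that the right side of (3) cannot be replaced by any $o(n)$ quantity. This holds even for binary linear codes of rate near capacity. With an increasing $f$, it holds even if "convex" is replaced by "non-increasing".

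The effect is specific to block ML detection. The BER of the bitwise MAP detector never increases with the SNR, since a receiver can add noise itself.

The encoder (9) is not systematic. This can be remedied at the price of a low rate, with almost no cost in energy per bit. Let $\Gamma=E_b/N_0=n\gamma/(2k)$.

**Corollary 2.1:** Let $\ln2<\Gamma_0<\Gamma_1$, let $f:[\Gamma_0,\Gamma_1]\to[0,1]$ be continuous, and let $\varepsilon>0$. Some binary linear code with a systematic encoder has BER within $\varepsilon$ of $f(\Gamma)$ for all $\Gamma\in[\Gamma_0,\Gamma_1]$.

**Proof:** See Appendix.

The value $\ln2$ cannot be lowered, since Fano's inequality and the bound $I(\mathbf s;\mathbf r)\le n\gamma/2$ nats give $h(\mathrm{BER})\ge\ln2-\Gamma$.

## V. WHAT DOES ACHIEVING CAPACITY IMPLY?

If $f(\gamma_0)=0$, the codes of Theorem 2(b) achieve capacity in the BER sense, and yet their BER can return to any level at higher SNR. The following bound identifies two features that such codes must have.

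**Theorem 3:** For any constellation, any bit mapping and any $\gamma>\gamma_0>0$, the ML decision at SNR $\gamma$ satisfies

$$\mathbb E|\hat{\mathbf s}-\mathbf s|^2\le4kB,\qquad B=\frac{h(\mathrm{BER}(\gamma_0))}{2(\sqrt{\gamma\gamma_0}-\gamma_0)}. \tag{10}$$

Consequently $\mathrm{BER}(\gamma)\le P_e(\gamma)\le kB/d_{\min}^2$. For a binary code with a systematic encoder, $\mathrm{BER}(\gamma)\le B$.

**Proof:** Use the same $\mathbf s$ and $\boldsymbol\xi$ at both SNRs. Let $\pi$ be the posterior distribution given $\mathbf r_0=\sqrt{\gamma_0}\,\mathbf s+\boldsymbol\xi$, and put $\mathbf e=\hat{\mathbf s}-\mathbf s$. The ML rule at SNR $\gamma$ gives $\boldsymbol\xi^T\mathbf e\ge\sqrt\gamma\,|\mathbf e|^2/2$. Hence

$$-\ln\pi(\mathbf s)\ge\ln\frac{\pi(\hat{\mathbf s})}{\pi(\mathbf s)}=\sqrt{\gamma_0}\,\boldsymbol\xi^T\mathbf e-\frac{\gamma_0}2|\mathbf e|^2\ge\frac{\sqrt{\gamma\gamma_0}-\gamma_0}{2}\,|\mathbf e|^2.$$

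The mean of the left side is $H(\mathbf s|\mathbf r_0)$. By Fano's inequality for each message bit and the concavity of $h$, this is at most $k\,h(\mathrm{BER}(\gamma_0))$, which proves (10).

A block error implies $|\mathbf e|^2\ge4d_{\min}^2$. Under systematic binary encoding, each wrong message bit contributes 4 to $|\mathbf e|^2$. The two consequences follow. Q.E.D.

Related passages from bit errors to block errors, for code bits at a fixed channel parameter, appear in [9].

Suppose that $f(\gamma_0)=0$ and $f\not\equiv0$. By Theorem 3, any sequence of binary codes with $\mathrm{BER}\to f$ has $d_H=o(n)$, and its encoders are eventually non-systematic. Thus the distance condition in Theorem 2(b) is exact.

Such a sequence also cannot have $P_e(\gamma_0)\to0$, because $\mathrm{BER}(\gamma)\le P_e(\gamma_0)$. If vanishing block error is required, the BER must be small. Its shape, however, remains free.

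**Theorem 4:** Let $\gamma_0>0$ and let $f:[\gamma_0,\infty)\to[0,1]$ be continuous. There are binary codes, not necessarily linear, with bit mappings, and positive numbers $\mu_n\to0$, such that

$$k/n\to C(\gamma_0),\qquad P_e(\gamma_0)\to0,\qquad \mathrm{BER}/\mu_n\to f, \tag{11}$$

where the last limit is uniform on bounded intervals. The same holds for real codewords of energy at most $n$, with $\frac12\log_2(1+\gamma_0)$ in place of $C(\gamma_0)$.

**Proof:** Fix $\gamma_1>\gamma_0$, a small $\varepsilon>0$ and $\mu=2^{-\ell}$. Take $\mathcal G$ from Lemma 2, with dimension $k_0$ and linear encoder $\mathbf z\mapsto\mathbf c(\mathbf z)$.

We first define a header code with messages $(\mathbf v,\mathbf z)\in\mathbb F_2^\ell\times\mathbb F_2^{k_0}$. The *tag* of a message is $(\mathbf v,\mathbf z)$ if $\mathbf v\ne\mathbf 0$, and the zero vector otherwise. The header word is $\mathbf c(\mathbf z)$ followed by $W$ copies of the tag.

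The probability that some word with a wrong tag is closer to the received vector than the true word is at most $2^{\ell+k_0}Q(\sqrt{W\gamma_0})$. Fix $W$ so that this is at most $\varepsilon\mu$. Outside this event, the header is decoded correctly if $\mathbf v\ne\mathbf 0$, and by the ML rule of $\mathcal G$ if $\mathbf v=\mathbf 0$. The latter case has probability $\mu$.

On the other $n-O(1)$ coordinates, use a code with $2^q$ words, rate tending to capacity minus $\varepsilon$, and $P_e(\gamma_0)\to0$. Let it carry $\mathbf u+A\mathbf c(\mathbf z)$, where $\mathbf u\in\mathbb F_2^q$ is the rest of the message and $A$ is given by Lemma 2 for this $q$.

The codebook is a Cartesian product, so its two parts are decoded separately. The header holds only $O(1)$ message bits. By (5), uniformly on $[\gamma_0,\gamma_1]$,

$$|\mathrm{BER}-\mu f|\le2\varepsilon\mu+o(1),\qquad P_e\le\mu+\varepsilon\mu+o(1).$$

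Now take $\gamma_1=\gamma_0+i$, $\varepsilon=1/i$ and $\ell=i$. Let $i\to\infty$ so slowly with $n$ that the $o(1)$ terms stay below $\varepsilon\mu$ and the rate stays within $2\varepsilon$ of capacity. Q.E.D.

If $f$ is strictly concave, the BER violates midpoint convexity on any given subinterval of $[\gamma_0,\infty)$ once $n$ is large. The conjecture is therefore false for the BER when reliability is measured by $P_e$. The BER is a positive combination of pairwise probabilities of error, so one of these is non-convex too. Choosing $f$ strictly concave in $1/\gamma$ gives the same conclusions in the noise power.

Only the average block error probability vanishes in Theorem 4. We make no claim about codes whose maximal error probability vanishes.

## VI. HOW LOW CAN THE HIGH SNR BOUNDARY BE?

The constant $\delta$ in Theorem 2(a) depends on the target curve and the tolerance. For general constellations, an absolute constant is available. Define the normalized SNR

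$$\chi=\gamma d_{\min}^2/n, \tag{12}$$

which is unaffected by the choice of energy normalization. Condition (3) reads $\chi\ge1+\sqrt{2/n}$.

**Theorem 5:** Let $0<\chi_0<\chi_1<1/4$, let $f:[\chi_0,\chi_1]\to[0,1]$ be continuous, and let $\varepsilon>0$. For all large $n$, there is an $n$-dimensional constellation of $2^k$ equiprobable points, with $k=O(n)$, and a bit mapping such that

$$|\mathrm{BER}-f(\chi)|\le\varepsilon\quad\text{for all }\chi\in[\chi_0,\chi_1]. \tag{13}$$

**Proof:** See Appendix.

The construction places a few points on each of several concentric spheres. The sphere on which the decision falls reveals the noise level, and the bit mapping turns this level into the desired number of bit errors.

**Corollary 5.1:** Suppose that $\gamma d_{\min}^2\ge g(n)$ guarantees, for all constellations and bit mappings, that the BER is convex in the SNR. Then $\liminf g(n)/n\ge1/4$. The same bound holds for convexity in the noise power and for monotonicity.

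**Proof:** Otherwise $g(n)\le\chi_0n$ for some $\chi_0\in(0,1/4)$ and infinitely many $n$. Choose $\chi_1\in(\chi_0,1/4)$. Apply Theorem 5 with $\varepsilon=1/3$ and an $f$ that equals 0 at both endpoints and 1 at an interior point. The resulting BER has none of the three properties. Q.E.D.

Thus (3) is asymptotically within a factor of four, or 6.02 dB, of the best possible boundary. We do not determine the exact constant.

## VII. REFERENCES

[1] S. Loyka, F. Gagnon, V. Kostina, "Error rates of capacity-achieving codes are convex," IEEE ISIT, 2010; arXiv:1004.2683.

[2] S. Loyka, V. Kostina, F. Gagnon, "On convexity of error rates in digital communications," IEEE Trans. Inf. Theory, vol. 59, no. 10, 2013; arXiv:1304.8102.

[3] M. Azizoglu, "Convexity properties in binary detection problems," IEEE Trans. Inf. Theory, vol. 42, no. 4, 1996.

[4] S. Loyka, V. Kostina, F. Gagnon, "Error rates of the maximum-likelihood detector for arbitrary constellations: convex/concave behavior and applications," IEEE Trans. Inf. Theory, vol. 56, no. 4, 2010; arXiv:0911.3921.

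[5] M. P. C. Fossorier, S. Lin, D. Rhee, "Bit-error probability for maximum-likelihood decoding of linear block codes and related soft-decision decoding methods," IEEE Trans. Inf. Theory, vol. 44, no. 7, 1998.

[6] N. Sourlas, "Spin-glass models as error-correcting codes," Nature, vol. 339, 1989.

[7] S. Morita, H. Nishimori, P. Contucci, "Griffiths inequalities for the Gaussian spin glass," 2004; arXiv:cond-mat/0403625.

[8] P. Contucci, F. Unguendoli, C. Vernia, "Lack of monotonicity in spin glass correlation functions," 2008; arXiv:0804.3691.

[9] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, R. Urbanke, "Comparing the bit-MAP and block-MAP decoding thresholds of Reed-Muller codes on BMS channels," 2016; arXiv:1601.06048.

[10] R. G. Gallager, Information Theory and Reliable Communication, Wiley, 1968.

[11] F. J. MacWilliams, N. J. A. Sloane, The Theory of Error-Correcting Codes, North-Holland, 1977.

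[12] R. A. Silverman, M. Balser, "Coding for constant-data-rate systems," Trans. IRE Professional Group on Information Theory, vol. 4, 1954.

[13] P. Erdős, "On a lemma of Littlewood and Offord," Bull. Amer. Math. Soc., vol. 51, 1945.

[14] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," Bell Syst. Tech. J., vol. 38, 1959.

## VIII. APPENDIX

**Proof of Lemma 1:** Let $w$ be a large integer and put

$$\beta=\gamma_1+1,\quad m=\lceil e^{w\beta/2}\rceil,\quad N=\lceil e^{w(\beta-\alpha)}\rceil,\quad \tau=\sqrt{w\gamma},\quad \lambda=m\varphi(\tau).$$

All limits are taken as $w\to\infty$ and are uniform over the indicated values of $\gamma\in[\gamma_0,\gamma_1]$. Note that

$$\lambda\ge e^{w/2}/\sqrt{2\pi},\qquad N/\lambda^2=\Theta\big(e^{w(\gamma-\alpha)}\big). \tag{14}$$

(i) *One array.* Consider the $N\times m$ binary arrays in which all rows have the same parity, with each entry sent $w$ times. Divide all costs by $\sqrt w$. The cost of a one in position $(i,j)$ is then $U_{ij}\sim\mathcal N(\tau,1)$, and these variables are independent.

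Let $S$ be the least cost of an array with odd rows minus the least cost of an array with even rows. The cheapest row has ones exactly where $U_{ij}<0$. The cheapest row of the opposite parity differs from it in the entry of least magnitude, which is Wagner's rule [12]. Therefore

$$S=\sum_{i=1}^N\epsilon_iT_i,\qquad \epsilon_i=\prod_j\operatorname{sgn}U_{ij},\qquad T_i=\min_j|U_{ij}|.$$

We claim that

$$\Pr\{|S|<1\}\to1\quad\text{for }\gamma\le\alpha-\eta, \tag{15}$$

$$\Pr\{S>w\}\to\tfrac12,\quad\Pr\{S<-w\}\to\tfrac12\quad\text{for }\gamma\ge\alpha+\eta. \tag{16}$$

(ii) *The signs are almost fair.* Given all the magnitudes $|U_{ij}|$, the $\epsilon_i$ are independent, with means $\vartheta_i=\prod_j\tanh(\tau|U_{ij}|)\ge0$. Since $Q(\tau)\ge\varphi(\tau)/(2\tau)$ for $\tau\ge1$,

$$\mathbb E\vartheta_i=(1-2Q(\tau))^m\le e^{-\lambda/\tau}.$$

Hence the $\epsilon_i$ can be coupled to independent fair signs, independent of the magnitudes, with total probability of disagreement at most $Ne^{-\lambda/\tau}$. This tends to zero by (14). It suffices to prove (15) and (16) for fair signs.

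(iii) *The size of $S$.* The density of $|U_{ij}|$ at $z$ is $2\varphi(\tau)e^{-z^2/2}\cosh(\tau z)$. For $0\le z\le1/\tau\le1$, it lies between $\varphi(\tau)$ and $4\varphi(\tau)$. For large $w$ we have $\beta w/\lambda\le1/\tau$, so

$$\Pr\{T_i>\beta w/\lambda\}\le e^{-\beta w},\qquad \Pr\{T_i<1/(8\lambda)\}\le1/2. \tag{17}$$

Since $Ne^{-\beta w}\to0$, all $T_i$ are at most $\beta w/\lambda$ with probability tending to one. On this event, for $\gamma\le\alpha-\eta$, the conditional variance of $S$ is at most $N\beta^2w^2/\lambda^2=O(w^2e^{-\eta w})$. Chebyshev's inequality gives (15).

For (16) we use Erdős's theorem [13]: if $N'$ real numbers have magnitude at least $a$, their sum with independent fair signs lies in any given open interval of length $2a$ with probability at most $2^{-N'}\binom{N'}{\lfloor N'/2\rfloor}\le1/\sqrt{N'}$.

By (17) and independence, at least $N/3$ of the $T_i$ are at least $1/(8\lambda)$ with probability tending to one. Condition on the magnitudes and on the signs of the other terms. The interval $[-w,w]$ is covered by $O(w\lambda)$ open intervals of length $1/(4\lambda)$. Thus, for $\gamma\ge\alpha+\eta$,

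$$\Pr\{|S|\le w\}\le o(1)+O(w\lambda/\sqrt N)=o(1)+O(we^{-\eta w/2}).$$

With fair signs $S$ is symmetric, so (16) follows.

(iv) *The code.* Fix $p\ge1$ with $2^{-p}<\varepsilon$. Let $\mathbf H$ be the $p\times(2^p-1)$ binary matrix whose columns are all the nonzero vectors. A codeword consists of an arbitrary $\mathbf x\in\mathbb F_2^{2^p-1}$ and $p$ arrays of size $N\times m$, such that every row of the $i$-th array has parity $(\mathbf H\mathbf x)_i$. Every bit is sent $w$ times. This code is linear. Let $b$ be the parity of $\mathbf x$.

Minimizing (2) over the arrays shows that $\hat{\mathbf x}$ minimizes the real sum

$$\sum_jx_jV_j+\sum_{i=1}^p(\mathbf H\mathbf x)_iS_i, \tag{18}$$

where $V_j\sim\mathcal N(\tau,1)$ and the $S_i$ are independent copies of $S$. With probability tending to one, all $V_j$ lie in $(2\tau/3,4\tau/3)$. We work on this event.

Suppose that all $|S_i|<1$. Every nonzero $\mathbf x$ then gives (18) a value above $2\tau/3-p$, which is positive for large $w$. So $\hat{\mathbf x}=\mathbf 0$, and (15) gives the first case of (4).

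Suppose that all $|S_i|>w$, and let $\mathbf v^*$ be the indicator vector of the negative $S_i$. The second sum in (18) is least when $\mathbf H\mathbf x=\mathbf v^*$, and is larger by more than $w$ otherwise. The first sum is nonnegative. Some $\mathbf x$ of weight at most one has $\mathbf H\mathbf x=\mathbf v^*$, and its first sum is below $4\tau/3<w$. Hence $\mathbf H\hat{\mathbf x}=\mathbf v^*$.

Vectors of weight two or more have first sum above $4\tau/3$. Therefore $\hat{\mathbf x}$ has weight exactly one whenever $\mathbf v^*\ne\mathbf 0$. By (16), $\Pr\{\mathbf v^*=\mathbf 0\}\to2^{-p}<\varepsilon$, which gives the second case of (4). Q.E.D.

**Proof of Lemma 3:** By (F2), take a linear code $\mathcal B$ of length $L$ with at most $\eta L$ check bits and distance at least $\delta L$, where $\eta$ is chosen below. Let $\mathcal D$ be the product code [11] consisting of the $L\times n_0$ arrays with rows in $\mathcal G$ and columns in $\mathcal B$. A nonzero array has a nonzero column, so its weight is at least $\delta L$.

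Keep the rows $\tilde{\mathbf c}_j$ on an information set of $\mathcal B$, and fill in the other rows by encoding the columns. The new rows are sums of words of $\mathcal G$, so the result lies in $\mathcal D$. Its cost exceeds $\sum_j\mathrm{cost}(\tilde{\mathbf c}_j)$ by at most $Z$, the sum of $|r_l|$ over the replaced rows. We have

$$\mathbb EZ\le\eta Ln_0(\sqrt{\gamma_1}+1).$$

Let $G_j$ be the gap between the two smallest costs of words of $\mathcal G$ in row $j$. The ML word of $\mathcal D$ costs no more than the word just constructed, so

$$\sum_{j:\,\hat{\mathbf c}_j\ne\tilde{\mathbf c}_j}G_j\le Z.$$

For $\kappa>0$, the cost difference of two distinct words lies in $[-\kappa,\kappa]$ with probability at most $\kappa$. Thus $\Pr\{G_j\le\kappa\}\le4^{n_0}\kappa$. At most $Z/\kappa$ of the changed rows have $G_j>\kappa$. The left side of (7) is therefore at most

$$L\left(4^{n_0}\kappa+\eta n_0(\sqrt{\gamma_1}+1)/\kappa\right).$$

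Choose first $\kappa$ and then $\eta$ so that each term in parentheses is at most $\varepsilon/2$. Q.E.D.

**Proof of Corollary 2.1:** Extend $f$ by constants outside $[\Gamma_0,\Gamma_1]$. Since $\gamma/(2C(\gamma))\to\ln2$ as $\gamma\to0$, there is $\gamma_0$ with $\gamma_0<2C(\gamma_0)\Gamma_0$. Apply Theorem 2(a) on $[\gamma_0,2\Gamma_1]$ to the function $\gamma\mapsto f(\gamma/(2C(\gamma_0)))$. If the tolerance is small enough, then for every $\Gamma\in[\Gamma_0,\Gamma_1]$ the SNR $2k\Gamma/n$ lies in this interval, and the BER is within $\varepsilon/2$ of $f(\Gamma)$ by uniform continuity. Fix this code.

Now send each codeword $W$ times, followed by the message itself. This encoder is linear and systematic. At a given $\Gamma$, its SNR per dimension is $\gamma_W=2k\Gamma/(Wn+k)$. After division by $\sqrt W$, each cost equals the corresponding cost of the fixed code at SNR $W\gamma_W$, plus a term of mean absolute value $O(W^{-1/2})$.

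Since $W\gamma_W\to2k\Gamma/n$, these finitely many costs converge in probability, uniformly in $\Gamma$, to those of the fixed code. The pairwise differences of the limiting costs have densities bounded by one. The two decisions therefore agree with probability tending to one, uniformly in $\Gamma$, and a large $W$ completes the proof. Q.E.D.

**Proof of Theorem 5:** Divide (1) by $\sqrt\gamma$, so that the noise is $\sigma\boldsymbol\xi/\sqrt n$ with $\sigma^2=n/\gamma$. Then $\chi=d_{\min}^2/\sigma^2$. The statement is invariant under scaling, so we impose no energy normalization.

(i) *Parameters.* Since $\sin(\theta/2)/\tan\theta\to1/2$ as $\theta\to0$, we can choose $0<\theta'<\theta<\pi/2$ with

$$d:=\sin(\theta'/2)>\sqrt{\chi_1}\,\tan\theta.$$

The constellation will have $d_{\min}=d$. Thus $\sigma=d/\sqrt\chi$ ranges over an interval $[\sigma_1,\sigma_2]$ with $\sigma_1>\tan\theta$. On this interval, the function

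$$\rho(\sigma)=\sqrt{1+\sigma^2}\,\cos\theta$$

is increasing and exceeds 1. Write $f(\chi)=F(\rho(\sigma))$, where $F$ is continuous on $I=[\rho(\sigma_1),\rho(\sigma_2)]$.

Choose $\Delta>0$ such that $2\Delta<\rho(\sigma_1)-1$ and $F$ varies by at most $\varepsilon$ over distances up to $2\Delta$. Choose $\rho_1,\dots,\rho_J\in I$ such that every point of $I$ is within $\Delta$ of one of them, and put $\rho_0=1$.

(ii) *The first $n-1$ coordinates.* For fixed $\psi\in(0,\pi/2)$, a spherical cap of half-angle $\psi$ has normalized measure $\mathrm{cap}(\psi)=(\sin\psi)^{n+o(n)}$ [14]. Let $K=2^{\lceil-n\log_2\sin\theta\rceil}$, and draw independent uniform unit vectors $\mathbf e_1,\dots,\mathbf e_K$ in $\mathbb R^{n-1}$. Assign $\lceil K/n\rceil$ indices to each of the shells $1,\dots,J$, and the rest to shell 0. An index $i$ in shell $j(i)$ receives the point $\mathbf p_i=\rho_{j(i)}\mathbf e_i$.

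Call $i$ *bad* if another direction is within angle $\theta'$ of $\mathbf e_i$. A given index is bad with probability at most $K\,\mathrm{cap}(\theta')\to0$. Move each bad point $\mathbf p_i$ to $iD$ times a fixed unit vector, where $D=\rho(\sigma_2)+4\sigma_2+2$.

Unmoved points have norms at least 1 and mutual angles at least $\theta'$, so their mutual distances are at least $2d$. A moved point is at distance at least 2 from every other point.

(iii) *The decision reveals $\sigma$.* Fix a transmitted index $i_0$ in shell 0. Let $\boldsymbol\zeta$ consist of the first $n-1$ coordinates of $\boldsymbol\xi/\sqrt n$, and put $\mathbf y=\mathbf e_{i_0}+\sigma\boldsymbol\zeta$. This is the received vector unless $i_0$ is bad. It is independent of the other directions. In probability, $|\boldsymbol\zeta|\to1$ and $|\mathbf y|^2\to1+\sigma^2$.

Fix $\sigma$ and a small $\omega>0$. By the cap estimate, with probability tending to one, no direction other than $\mathbf e_{i_0}$ is within angle $\theta-\omega$ of $\mathbf y$, while every shell has a direction other than $\mathbf e_{i_0}$ within angle $\theta+\omega$.

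Let $i^*$ be the first index of the latter kind in a given shell. Conditionally on $\mathbf y$, $\mathbf e_{i_0}$, $i^*$ and $\mathbf e_{i^*}$, each remaining direction is uniform either on the sphere or on the complement of a cap of measure below $1/2$. Hence

$$\Pr\{i^*\text{ exists and is bad}\}\le2K\,\mathrm{cap}(\theta')+\Pr\{i_0\text{ is bad}\}\to0.$$

Let $D_j(\sigma)$ be the distance from $\mathbf y$ to the unmoved points of shell $j$ other than $\mathbf p_{i_0}$. Since $\omega$ is arbitrary, we obtain, in probability,

$$D_j(\sigma)^2\to(1+\sigma^2)\sin^2\theta+(\rho_j-\rho(\sigma))^2, \tag{19}$$

$$|\mathbf y-\mathbf e_{i_0}|^2\to\sigma^2=(1+\sigma^2)\sin^2\theta+\big(\rho(\sigma)^2-1\big). \tag{20}$$

These distances are $|\boldsymbol\zeta|$-Lipschitz in $\sigma$. Convergence on finite grids therefore implies uniform convergence on $[\sigma_1,\sigma_2]$, in probability.

The last term of (19) is at most $\Delta^2$ for some $j\ge1$. It exceeds $4\Delta^2$ whenever $|\rho_j-\rho(\sigma)|>2\Delta$, which includes $j=0$. The last term of (20) also exceeds $4\Delta^2$, because $\rho^2-1\ge(\rho-1)^2$. When $|\boldsymbol\zeta|\le2$, every moved point is farther from $\mathbf y$ than $\mathbf e_{i_0}$ is.

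So, with probability tending to one and simultaneously for all $\sigma$, the decision lies in a shell $j\ge1$ with $|\rho_j-\rho(\sigma)|\le2\Delta$. Shell 0 holds a fraction $1-o(1)$ of the indices. By averaging, we can fix the directions so that, with probability $1-o(1)$ over a uniform index and the noise, the transmitted index is in shell 0 and this conclusion holds.

(iv) *The last coordinate and the labels.* Let $q=\lceil(\log_2K)/\varepsilon\rceil$. In the last coordinate, use $2^q$ levels spaced $2d$ apart and indexed by $\mathbb F_2^q$. Their error probability is at most $2Q(d\sqrt n/\sigma_2)\to0$. The product constellation has $d_{\min}=d$ and $k=\log_2K+q=O(n)$, and its two factors are detected separately.

Put $\mathbf a_0=\mathbf 0$, and for $j\ge1$ choose $\mathbf a_j\in\mathbb F_2^q$ of weight $\lfloor qF(\rho_j)\rfloor$. Map the message $(i,\mathbf u)$, with $i$ written in $\log_2K$ bits, to the point $\mathbf p_i$ and the level indexed by $\mathbf u+\mathbf a_{j(i)}$. This is a bijection.

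With probability $1-o(1)$, the error pattern in $\mathbf u$ is $\mathbf a_j$ for a shell $j$ as in (iii). Its relative weight is within $\varepsilon+1/q$ of $f(\chi)$. The bits of $i$ form a fraction at most $\varepsilon$ of the label. Hence $|\mathrm{BER}-f(\chi)|\le2\varepsilon+o(1)$ uniformly in $\chi$, and replacing $\varepsilon$ by $\varepsilon/3$ gives (13). Q.E.D.
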